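# Exact Agreement Conditions for Multi-agent Systems with Compasses over Quasi-strongly Connected Signed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Meng, Shi and Johansson studied switched Lipschitz multi-agent systems with a dwell time, whose vector fields lie in a strict tangent cone of a local supporting hyperrectangle. For cooperative networks they proved agreement under uniform joint quasi-strong connectivity. For networks with antagonistic arcs they proved agreement in absolute value, but under uniform joint *strong* connectivity. We give a necessary and sufficient condition for signed networks under the quasi-strong hypothesis, and under a weaker one as well.

Let $\rho(t)$ be the time needed after $t$ until every agent has heard from some agent along two walks of opposite signs. Under either hypothesis, all control laws of the above class achieve agreement in absolute value if and only if the graph is eventually structurally balanced or $\int_0^\infty e^{-\lambda\rho(t)}dt=\infty$ for every $\lambda>0$. The same integrals bound the decay of every law, with a corresponding worst-case lower bound in the quasi-strong case. For an individual linear system with bounded measurable, uniformly quasi-strongly connected weights, we characterize both stability and polarization, without a dwell time.

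## 1 Introduction

Agreement protocols underlie much of distributed coordination, from the rendezvous of robots to models of opinion formation. For cooperative agents on a switching directed graph, the standard hypothesis is uniform joint quasi-strong connectivity: over each time window of a fixed length, some agent has a path to all the others [6, 11]. Meng, Shi and Johansson [9] showed that agents sharing reference directions need not steer into the convex hull of their neighbors. A strict tangent cone of the supporting hyperrectangle is enough for exponential agreement under this hypothesis.

Antagonistic interactions, modeled by a change of sign along an arc [1], are less well understood. The goal then is modulus agreement: the states converge, and the limits have equal absolute values. The second main theorem of [9] obtains this under uniform joint strong connectivity. That condition is necessary only in the sense that counterexamples exist without it. No rate is given, and the authors conjecture that convergence can fail to be exponential.

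Later work has concentrated on the linear model. Hendrickx [5] lifted it to a cooperative system of twice the size, and [10] treats discrete time. Liu, Chen, Başar and Belabbas [7] characterized exponential convergence under repeated joint strong connectivity. The closest work to ours is by Proskurnikov, Matveev and Cao [13]. They found exact criteria for static and for cut-balanced graphs. They also proved that uniform strong connectivity suffices, as does uniform quasi-strong connectivity with an eventually fixed division into two camps, while uniform quasi-strong connectivity alone does not. They posed the gap between necessary and sufficient conditions on directed graphs as an open problem. Proskurnikov and Cao [12, Section 4.3.2] likewise left open when a time-varying system polarizes.

This paper answers these questions for uniformly quasi-strongly connected networks.

- For the nonlinear class of [9], we characterize the switching graphs on which every law achieves modulus agreement, and those on which some law does. The criterion is an integral test that depends only on the graph. It contains the sufficiency statements of both main theorems of [9].
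- We bound the decay of every law by the same integral, and construct laws that obey a lower bound of the same form.
- For each linear system with bounded measurable weights, we characterize stability, modulus agreement and polarization using a series of weighted frustration indices.

Section 2 collects preliminaries and Section 3 sets up the model. Section 4 states the results, which are proved in Section 5 for nonlinear networks and in Section 6 for linear ones. Section 7 concludes.

## 2 Preliminaries

### 2.1 Signed graphs

Let $\mathcal V=\{1,\dots,n\}$, $n\ge2$. A signed graph is a set of arcs $(j,i)$, $j\ne i$, each with a sign $\pm1$. A union of signed graphs may contain an arc with both signs. A graph is *quasi-strongly connected* if some node, called a root, has a path to every other node. It is *strongly connected* if every node is a root.

A nonempty set $S\subseteq\mathcal V$ is *closed* if no arc enters it from outside. A *gauge* on $S$ is a vector $g\in\{\pm1\}^S$. It *frustrates* an arc $(j,i)$ within $S$ if the sign of the arc differs from $g_ig_j$. The set $S$ is *balanced* if some gauge frustrates no arc within it, and the graph is balanced if $\mathcal V$ is. Closed balanced sets are the in-isolated structurally balanced subgraphs of [13].

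A root belongs to every closed set. A nonempty intersection of closed balanced sets is closed and balanced.

### 2.2 Linear signed flows

Consider
$$\dot y_i=\sum_{j\ne i}a_{ij}(t)\big(s_{ij}(t)y_j-y_i\big),\qquad i\in\mathcal V,\tag{1}$$
with measurable signs $s_{ij}\in\{\pm1\}$ and measurable weights $a_{ij}\ge0$ satisfying $\sum_ja_{ij}\le\Lambda$.

We use the lifting of [5] in probabilistic form. A walker starts at node $i$ at time $b$ with sign $+1$ and moves backward in time. From a node $h$ it jumps to $j$ at rate $a_{hj}(t)$, and its sign is then multiplied by $s_{hj}(t)$. Let $P^{\pm}_{ij}(b,a)$ be the probability that at time $a\le b$ it is at $j$ with sign $\pm1$. These probabilities form the transition matrix of the cooperative system solved by $(y,-y)$, so
$$y(b)=\big(P^+(b,a)-P^-(b,a)\big)y(a).\tag{2}$$
The stochastic matrix $P=P^++P^-$ is the transition matrix of (1) with all signs positive. In particular, $\|y(t)\|_\infty$ is nonincreasing.

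For a gauge $g$ on $\mathcal V$, the frustrated weight at node $i$ is
$$\phi_i^g(t)=\sum_{j:\ s_{ij}(t)\ne g_ig_j}a_{ij}(t).$$

**Lemma 1.** *If a solution of (1) converges to $\mu g$ with $\mu>0$, then*
$$\lim_{t\to\infty}\int_t^{t+1}\phi_i^g(u)\,du=0\quad\text{for all }i\in\mathcal V.\tag{3}$$

*Proof.* Since the weights are bounded, $g_i\dot y_i=-2\mu\phi_i^g+o(1)$. Integrate over $[t,t+1]$. $\square$

## 3 Multi-agent Network Model

### 3.1 Interaction graph

Fix a right-continuous, piecewise constant signed graph $\mathcal G(t)$, $t\ge0$, whose intervals of constancy have length at least $\tau>0$. At a given time, each arc has one sign. The joint graph $\mathcal G([a,b))$ is the union of $\mathcal G(t)$ over $a\le t<b$.

The graph is *uniformly jointly (quasi-)strongly connected* if, for some $T>0$, every $\mathcal G([t,t+T))$ is (quasi-)strongly connected. It is *eventually balanced* if $\mathcal G([t,\infty))$ is balanced for some $t$.

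### 3.2 Nonlinear dynamics and the tangent cone condition

Agent $i$ has state $x_i=(x_{i1},\dots,x_{id})\in\mathbb R^d$, and
$$\dot x=f_{\sigma(t)}(x).\tag{4}$$
There may be infinitely many modes $\omega$. Each has a signed graph $\mathcal G_\omega$, and $\mathcal G_{\sigma(t)}=\mathcal G(t)$. We keep the three standing assumptions of [9].

**Assumption 1.** The signal $\sigma$ is piecewise constant with a positive dwell time.

**Assumption 2.** On each bounded set, the fields $f_\omega$ have a common Lipschitz constant.

Given $\omega$, $x$, an agent $i$ and a coordinate $k$, put $z_j=s_{ij}x_{jk}-x_{ik}$ for each arc $(j,i)$ of $\mathcal G_\omega$, where $s_{ij}$ is its sign. Let $z^+$ be the maximum of $0$ and the numbers $z_j$. Let $z^-$ be the maximum of $0$ and the numbers $-z_j$.

**Assumption 3.** There is $\gamma>0$ such that, for all $\omega,x,i,k$,
$$z^+=0\ \Rightarrow\ f^{ik}_\omega(x)\le-\gamma z^-,\qquad z^-=0\ \Rightarrow\ f^{ik}_\omega(x)\ge\gamma z^+.$$

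This is the signed $\gamma$-strict tangent cone condition of [9], written in coordinates. A *law* on $\mathcal G(\cdot)$ is a system (4) satisfying Assumptions 1–3. The constants may differ between laws, and a law may change mode while the graph stays fixed.

### 3.3 Conflict time

A *walk from $j$ to $i$ in $[a,b)$* consists of nodes $j=i_0,\dots,i_q=i$ and times $a\le u_1\le\dots\le u_q<b$ such that $(i_{h-1},i_h)$ is an arc of $\mathcal G(u_h)$. Its sign is the product of the signs of these arcs. Nodes may repeat, and the empty walk is positive. If such a walk exists, $j$ *reaches* $i$ in $[a,b)$.

**Definition 1.** Agent $i$ is *conflicted* on $[a,b)$ if some agent reaches it in $[a,b)$ by walks of both signs. Otherwise it is *consistent*. The *conflict time* is
$$\rho(t)=\inf\{u>0:\text{ every agent is conflicted on }[t,t+u)\}\in[0,\infty].$$

Conflict persists when the interval is enlarged. Hence $t+\rho(t)$ is nondecreasing and $\rho$ is measurable. With $e^{-\infty}=0$, define
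$$\Theta_\lambda(a,b)=\int_a^be^{-\lambda\rho(t)}\,dt,\qquad\lambda>0.$$

### 3.4 Agreement metrics

**Definition 2.** A system achieves *modulus agreement* if, for every initial time and state, $x(t)$ converges and $\lim_t|x_{ik}(t)|$ is independent of $i$ for each $k$. It is *stabilizing* if every solution tends to $0$. It is *polarizing* if it achieves modulus agreement and is not stabilizing.

Polarization here includes ordinary agreement, where one of the two camps is empty.

## 4 Main Results

### 4.1 Nonlinear networks

We need only the following connectivity.

**Assumption 4.** There is $T>0$ such that, for every $t$, any two closed balanced sets of $\mathcal G([t,t+T))$ intersect.

Uniform joint quasi-strong connectivity implies Assumption 4, whatever the signs.

**Theorem 1.** *Let Assumption 4 hold.*

*(i) Every law on $\mathcal G(\cdot)$ achieves modulus agreement if and only if the graph is eventually balanced or $\Theta_\lambda(0,\infty)=\infty$ for every $\lambda>0$.*

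*(ii) Some law on $\mathcal G(\cdot)$ achieves modulus agreement if and only if the graph is eventually balanced or $\Theta_\lambda(0,\infty)=\infty$ for some $\lambda>0$.*

In the eventually balanced case, the proof gives exponential convergence on bounded sets. The next theorem describes the speed of convergence to zero.

**Theorem 2.** *(i) Without any connectivity assumption, for every law and every $R>0$ there are $\lambda,c,C>0$ such that all solutions with $\|x(t_0)\|_\infty\le R$ satisfy*
$$\|x(t)\|_\infty\le Ce^{-c\,\Theta_\lambda(t_0,t)}\|x(t_0)\|_\infty,\qquad t\ge t_0\ge0.$$

*(ii) Let the graph be uniformly jointly quasi-strongly connected. For every $\lambda>0$ there are a linear law, a solution of it, and $c,C>0$ such that*
$$\|x(t)\|_\infty\ge ce^{-C\,\Theta_\lambda(0,t)},\qquad t\ge0.$$

**Remark 1.** A cooperative graph is balanced, so the sufficiency part of [9, Theorem 1] is the first alternative in Theorem 1(i).

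To recover [9, Theorem 2], let the graph be uniformly jointly strongly connected and not eventually balanced. Then infinitely many of the graphs $\mathcal G([mT,(m+2)T))$ are unbalanced. Otherwise their gauges would eventually agree up to sign, because the overlaps are connected.

Let $\mathcal G([u,u+2T))$ be unbalanced. All agents reach any given agent $i$ in $[u+2T,u+(n+1)T)$. If $i$ were consistent on $[u,u+(n+1)T)$, the signs of these walks would form a gauge balancing $\mathcal G([u,u+2T))$. Hence $\rho\le(n+1)T+1$ on $[u-1,u]$ for arbitrarily large $u$, and every $\Theta_\lambda(0,\infty)$ is infinite.

**Example 1.** Two agents take turns as leader in epochs of lengths $T_m\ge1$. Odd epochs have only the positive arc $(1,2)$, and even epochs have only the negative arc $(2,1)$. The graph is quasi-strongly connected at every instant, and is neither cut-balanced nor eventually balanced. If $T_m$ is unbounded, it is not uniformly jointly strongly connected either.

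For $t$ in epoch $m$, the time $t+\rho(t)$ is the start of epoch $m+2$. Thus $\Theta_\lambda(0,\infty)$ diverges exactly when $\sum_me^{-\lambda T_m}$ does. By Theorem 1:

- if $T_m=o(\log m)$, every law achieves modulus agreement;
- if $T_m=1+\log m$, some laws do and others do not;
- if $T_m/\log m\to\infty$, no law does.

The middle case shows that no condition on the graph alone can be necessary and sufficient for each law separately. Logarithmic time scales appear in sufficient conditions for cooperative systems in [8].

**Example 2.** Take two agents with both arcs always present. All signs are positive, except that $(2,1)$ is negative on $[2^m,2^m+1)$, $m\ge1$. Then $\rho$ vanishes on these intervals, and elsewhere equals the waiting time to the next one. So $\Theta_\lambda(0,t)$ has order $\log t$. By Theorem 2, every solution of every law decays at least like a power of $t$, and some solution of some law decays no faster than a power of $t$. This quantifies the behavior conjectured in [9]. That exponential convergence can fail already follows from [7].

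**Remark 2.** Assumption 4 cannot be omitted from either direction of Theorem 1. The graph without arcs is balanced, yet gives no agreement. For the other direction, take Example 1 with $T_m=1$ and insert a period of length $m$ without arcs after epoch $m$. States are frozen during these periods, so every law is still stabilizing. However, every $\Theta_\lambda(0,\infty)$ is now finite.

### 4.2 Linear networks

For one given linear system, an exact criterion has to involve the weights. We now drop the dwell time and consider (1) for $t\ge0$ with bounded measurable weights, under the usual integral form of uniform quasi-strong connectivity [11, 13].

**Assumption 5.** There are $T,\varepsilon>0$ such that, for every $t$, the arcs $(j,i)$ with $\int_t^{t+T}a_{ij}\ge\varepsilon$ form a quasi-strongly connected graph.

Under this assumption, $P(b,t)\to\mathbf 1\pi(t)^{\mathsf T}$ as $b\to\infty$ for a probability vector $\pi(t)$ (Lemma 10). The entry $\pi_i(t)$ is the influence of agent $i$ at time $t$ on the limit of the unsigned system, so it does not depend on the signs. With $H=n^2T$, define
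$$F_m=\min_{g\in\{\pm1\}^n}\int_{mH}^{(m+2)H}\sum_i\pi_i(t)\phi_i^g(t)\,dt.$$
This is the frustration index [4] of a time window, with each arc weighted by the influence of its receiver.

**Theorem 3.** *Let Assumption 5 hold. System (1) is*

*(i) stabilizing if and only if $\sum_mF_m=\infty$;*

*(ii) polarizing if and only if $\sum_mF_m<\infty$ and (3) holds for some gauge $g$.*

*Consequently, it achieves modulus agreement if and only if $\sum_mF_m=\infty$ or (3) holds for some $g$.*

**Remark 3.** Finite influence-weighted flow across a moving cut is the obstruction to mixing in the decomposition–separation theory of Markov chains; see [2]. Theorem 3 requires no search for a cut over infinite time. Once $\pi$ is known, each term is a separate minimization over a window of fixed length.

## 5 Nonlinear Multi-agent Systems

We first reduce every law to (1). Conflicted agents then give upper bounds on the state, and consistent agents give lower bounds.

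Add instants to $0$ and the switching times of $\mathcal G$ to obtain an infinite *grid* with gaps in $[\tau,2\tau)$. The intervals between consecutive grid points are *steps*. We say that (1) has *$(\alpha,\Lambda)$-weights* if its signs are those of $\mathcal G(t)$, $a_{ij}(t)\ge\alpha>0$ on the arcs $(j,i)$ of $\mathcal G(t)$, $a_{ij}(t)=0$ otherwise, and $\sum_ja_{ij}\le\Lambda$.

### 5.1 Invariant set and linear form

Rewriting a nonlinear protocol with trajectory-dependent weights is a standard device, used for instance in [13]. Here the weights can be bounded uniformly.

**Lemma 2.** *For every law and every $R>0$ there are $\alpha,\Lambda>0$ with the following property. Every solution with $\|x(t_0)\|_\infty\le R$ exists and remains in this cube for all $t\ge t_0$. Each coordinate $y=(x_{1k},\dots,x_{nk})$ solves (1) with $(\alpha,\Lambda)$-weights.*

*Proof.* Let $L$ be a common Lipschitz constant on the cube $\|x\|_\infty\le R+1$. Fix $x$ in this cube, and fix $\omega,i,k$. Increasing $x_{ik}$ by $z^+$ keeps the point in the cube, makes $z^+$ zero, and does not decrease $z^-$. Assumption 3 at the new point, and the symmetric argument, give
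$$\gamma z^+-Lz^-\le f_\omega^{ik}(x)\le Lz^+-\gamma z^-.$$

Put $\alpha=\gamma/n$. Since $-\gamma z^-\le\alpha\sum_jz_j\le\gamma z^+$, the remainder $\xi=f_\omega^{ik}(x)-\alpha\sum_jz_j$ lies in $[-Lz^-,Lz^+]$. Give each arc into $i$ the weight $\alpha$. If $\xi>0$, add $\xi/z^+$ to the first arc with $z_j=z^+$. If $\xi<0$, add $|\xi|/z^-$ to the first arc with $z_j=-z^-$.

These weights are Borel functions of $x$, their sum is at most $\Lambda=\gamma+L$, and $f_\omega^{ik}(x)=\sum_ja_{ij}z_j$. By (2), $\|x(t)\|_\infty$ is nonincreasing while the solution is in the larger cube. This gives invariance and global existence. $\square$

### 5.2 Conflicted agents

In this subsection, (1) has $(\alpha,\Lambda)$-weights and $\kappa=\min\{1,\alpha\tau/(2n)\}^{2n}$.

**Lemma 3.** *Let $a<b$ be grid points and $\eta\in\{\pm1\}$. If there is a walk of sign $\eta$ from $j$ to $i$ in $[a,b)$, then $P^\eta_{ij}(b,a)\ge\kappa e^{-\Lambda(b-a)}$. Otherwise $P^\eta_{ij}(b,a)=0$.*

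*Proof.* The path of the walker, read forward in time, is almost surely a walk in $[a,b)$. This proves the second claim.

For the first, delete closed subwalks of positive sign until no pair (node, accumulated sign) repeats. Then $q<2n$ arcs remain. If the step containing $u_h$ begins at $u$, assign to the $h$th arc the interval $[u+(h-1)\tau/(2n),\,u+h\tau/(2n))$. These intervals are disjoint and correctly ordered, and each arc is present throughout its interval. The probability that the walker makes exactly these jumps in these intervals is at least $(\alpha\tau/(2n))^qe^{-\Lambda(b-a)}$. $\square$

**Lemma 4.** *There are $c,C>0$, depending only on $n,\tau,\alpha,\Lambda$, such that*
$$\|y(t)\|_\infty\le Ce^{-c\,\Theta_{2\Lambda}(t_0,t)}\|y(t_0)\|_\infty .$$

*Proof.* Assume $y(t_0)\ne0$, so that $y$ never vanishes. Let $\nu$ be the Stieltjes measure of the continuous nondecreasing function $-\log\|y\|_\infty$. Set $J_u=[u-2\tau,\,u+\rho(u)+2\tau]$ and $U=\{u:J_u\subseteq[t_0,t]\}$.

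For $u\in U$, choose grid points $a,b\in J_u$ with $a\le u$ and $b>u+\rho(u)$. Every agent is conflicted on $[a,b)$. By Lemma 3, for every $i$,
$$\sum_j|P^+_{ij}-P^-_{ij}|=1-2\sum_j\min\{P^+_{ij},P^-_{ij}\}\le1-c_0e^{-\Lambda\rho(u)},$$
where the matrices are evaluated at $(b,a)$ and $c_0=2\kappa e^{-4\Lambda\tau}$. Hence $\nu(J_u)\ge c_0e^{-\Lambda\rho(u)}$.

Multiply this inequality by $e^{-\Lambda\rho(u)}$ and integrate over $U$. If $v\in J_u$, then $u\le v+2\tau$ and $\rho(u)\ge v-u-2\tau$. So for each $v$,
$$\int_{\{u:\,v\in J_u\}}e^{-\Lambda\rho(u)}du\le4\tau+1/\Lambda.$$
Fubini's theorem now gives
$$c_0\int_Ue^{-2\Lambda\rho(u)}du\le(4\tau+1/\Lambda)\log\frac{\|y(t_0)\|_\infty}{\|y(t)\|_\infty}.$$
Finally, each $u\in[t_0,t]\setminus U$ has $u<t_0+2\tau$ or $\rho(u)>t-u-2\tau$. These points contribute at most $4\tau+1/(2\Lambda)$ to $\Theta_{2\Lambda}(t_0,t)$. $\square$

### 5.3 Consistent agents

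Let Assumption 4 hold. Choose grid points $0=b_0<b_1<\cdots$ with
$$n^2T\le b_{m+1}-b_m\le B:=n^2T+2\tau,$$
and call $[b_m,b_{m+1})$ *block $m$*. The next lemma adapts the counting argument for compositions of rooted graphs [3].

**Lemma 5.** *For each $m$, some agent $r_m$ reaches, in block $m$, every agent that is consistent on that block. If all $\mathcal G([t,t+T))$ are quasi-strongly connected, $r_m$ can be chosen to reach every agent.*

*Proof.* For $0\le h\le n^2$, let $S_i(h)$ be the set of agents that reach $i$ in $[b_{m+1}-hT,b_{m+1})$. These sets increase with $h$, and their total size is between $n$ and $n^2$. So for some $h<n^2$ we have $S_i(h+1)=S_i(h)$ for all $i$. Each $S_i(h)$ is then closed in the joint graph of $[b_{m+1}-(h+1)T,\,b_{m+1}-hT)$. If that graph has a root, the root lies in every $S_i(h)$.

In general, if $i$ is consistent, the signs of the walks to $i$ form a gauge that balances $S_i(h)$ in that graph. By Assumption 4 and induction, finitely many closed balanced sets have a common element. If no agent is consistent, any $r_m$ will do. $\square$

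Fix these agents, which depend only on the graph. Let $\ell_m$ be the largest $\ell\in\{0,\dots,m\}$ such that some agent is consistent on $[b_{m-\ell},b_{m+2})$. Put $\ell_m=0$ if there is no such $\ell$.

**Lemma 6.** *For each $\lambda>0$ there is $C$ such that, for all $N$,*
$$\sum_{m<N}e^{-\lambda B\ell_m}\le C\big(1+\Theta_\lambda(0,b_N)\big).$$

*Proof.* The terms with $\ell_m=m$ have a bounded sum. If $\ell_m<m$, put $p=m-\ell_m-1$. Every agent is conflicted on $[b_p,b_{m+2})$, so $\rho(b_p)\le(\ell_m+3)B$. Indices $m$ with the same $p$ have distinct values of $\ell_m$. Their total contribution is therefore at most
$$\frac{e^{3\lambda B}}{1-e^{-\lambda B}}\,e^{-\lambda\rho(b_p)}.$$
For $p\ge1$ we have $\rho\le\rho(b_p)+B$ on $[b_{p-1},b_p]$, and hence $e^{-\lambda\rho(b_p)}\le e^{\lambda B}\Theta_\lambda(b_{p-1},b_p)/(n^2T)$. Sum over $p<N$. $\square$

We next observe that the past of a consistent agent is cooperative up to a gauge. Let $i$ be consistent on $[b_p,b_q)$. For $p\le m\le q$, let $A_m$ be the set of agents that reach $i$ in $[b_m,b_q)$. For $j\in A_p$, let $g_j$ be the common sign of the walks from $j$ to $i$.

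Let $p\le m<q$ and $j\in A_{m+1}$. Any walk from $h$ to $j$ in block $m$ extends to a walk to $i$. Hence $h\in A_m$, and the walk has sign $g_hg_j$. It follows that $j$ is consistent on block $m$ and that $r_m\in A_m$. For $(\alpha,\Lambda)$-weights, (2) and Lemma 3 then give
$$g_jy_j(b_{m+1})=\sum_{h\in A_m}P_{jh}(b_{m+1},b_m)\,g_hy_h(b_m),\qquad j\in A_{m+1},\tag{5}$$
where the coefficients sum to one.

For $0<\delta<1$, call $(\alpha,\Lambda)$-weights *$\delta$-mixing* if
$$P_{jr_m}(b_{m+1},b_m)\ge1-\delta$$
for every block $m$ on which they are defined and every $j$ consistent on that block. Write
$$M_m=\|y(b_m)\|_\infty,\qquad v_m=|y_{r_m}(b_m)|.$$

**Lemma 7.** *If $y$ solves (1) with $\delta$-mixing weights from time $b_{m-\ell_m}$ on, then*
$$|v_{m+1}-v_m|\le2\delta^{\ell_m}M_{m-\ell_m}.$$

*Proof.* This is immediate if $\ell_m=0$. Otherwise apply (5) with $p=m-\ell_m$ and $q=m+2$. Let $I_l$ be the smallest interval containing $\{g_jy_j(b_l):j\in A_l\}$. By (5), $I_{l+1}\subseteq I_l$. All the convex combinations give weight at least $1-\delta$ to the same agent $r_l$, so $|I_{l+1}|\le\delta|I_l|$. Thus $|I_m|\le2\delta^{\ell_m}M_p$. Both $g_{r_m}y_{r_m}(b_m)$ and $g_{r_{m+1}}y_{r_{m+1}}(b_{m+1})$ lie in $I_m$. $\square$

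**Lemma 8.** *Let $\Theta_\lambda(0,\infty)<\infty$ and $\delta=e^{-\lambda B}$. Consider a law for which the first coordinate $y$ of every solution in the unit cube solves (1) with $\delta$-mixing weights. Then $y\not\to0$ for some such solution.*

*Proof.* By Lemma 6, choose $p$ with $\sum_{m\ge p}\delta^{\ell_m}\le1/4$. Then $\ell_p\ge1$, so some agent is consistent on $[b_p,b_{p+2})$.

Suppose there is a largest $q$ for which some agent $i$ is consistent on $[b_p,b_q)$. Start at time $b_p$ with $y_j=g_j$ on $A_p$ and all other entries of $x$ zero. By (5), $g_jy_j(b_m)=1$ on $A_m$ for $p\le m\le q$, whatever weights the trajectory produces. In particular, $v_{q-1}=1$.

For $m\ge q-1$, every agent is conflicted on $[b_p,b_{m+2})$, so $m-\ell_m\ge p$. Lemma 7 applies and gives
$$v_N\ge1-2\sum_{m\ge q-1}\delta^{\ell_m}\ge\tfrac12\qquad\text{for all }N\ge q-1.$$

If there is no largest $q$, then one agent $i$ is consistent on $[b_p,\infty)$, since there are finitely many agents. Start with $y_j=g_j$ for all $j$ that reach $i$ in this interval, and with all other entries zero. Then (5) gives $y_i(b_q)=1$ for every $q\ge p$. $\square$

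For a given law, $\delta$ may be close to $1$. To make the test exact, we need laws with arbitrarily small $\delta$ that still use every arc.

**Lemma 9.** *For every $\delta\in(0,1)$ there is a linear law $\dot x_i=\sum_ja_{ij}(t)(s_{ij}(t)x_j-x_i)$, with $(\alpha,\Lambda)$-weights for some $\alpha,\Lambda$, such that*
$$\max_{\eta=\pm1}P^\eta_{ir_m}(b_{m+1},b_m)\ge1-\delta$$
*whenever $r_m$ reaches $i$ in block $m$. In particular, its weights are $\delta$-mixing.*

*Proof.* Consider a step $[u,u')$ of block $m$. Let $S$ and $S'$ be the sets reached from $r_m$ in $[b_m,u)$ and $[b_m,u')$. For each $i\in S'\setminus S$, select the last arc of a shortest path from $S$ to $i$ in $\mathcal G(u)$. During this step, give the selected arcs weight $K$ and all other arcs weight $\alpha$, where $0<\alpha\le K$. This defines finitely many linear modes, switching only on the grid. Assumption 3 holds with $\gamma=\alpha$.

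Within the block, each agent $i\ne r_m$ reached from $r_m$ has exactly one selected incoming arc, and $r_m$ has none. Following these arcs backward from $i$ leads to $r_m$ in at most $n-1$ jumps, through steps that are nonincreasing in time.

Drive the walker by independent Poisson clocks on the arcs. The probability that any clock of rate $\alpha$ rings during the block is at most $n^2\alpha B$. If none rings, the walker completes the selected path provided that it waits less than $\tau/n$ at each selected arc once that arc is available. This fails with probability at most $ne^{-K\tau/n}$. The selected path has a definite sign, so it suffices to choose $\alpha$ and $K$ with $n^2\alpha B+ne^{-K\tau/n}\le\delta$. $\square$

### 5.4 Proof of Theorem 1

By Lemmas 2, 3 and 5, all solutions of a given law in a given cube have $\delta$-mixing weights with the same constant
$$\delta=1-\kappa e^{-\Lambda B}.\tag{6}$$

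*(Step I: the balanced case.)* Suppose a gauge $g$ frustrates no arc after some time. From then on all agents are consistent, and in each coordinate the vector $(g_iy_i)$ evolves by the stochastic matrices $P$. The intervals spanned by its entries are nested, and by (6) they shrink by the factor $\delta$ in each block. So every law achieves modulus agreement, exponentially on bounded sets.

*(Step II: divergent integrals.)* If $\Theta_\lambda(0,\infty)=\infty$ for every $\lambda$, every law is stabilizing by Lemmas 2 and 4. If the integral diverges for one $\lambda$, take the linear law with all weights equal to $\lambda/(2n)$. Lemma 4 applies with $\Lambda=\lambda/2$, so this law is stabilizing. This completes sufficiency in (i) and (ii).

*(Step III: necessity.)* Let the graph not be eventually balanced. Then every gauge frustrates an arc during arbitrarily late steps, so (3) fails for every gauge and all $(\alpha,\Lambda)$-weights. By Lemmas 1 and 2, a law that achieves modulus agreement must be stabilizing.

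If $\Theta_\lambda(0,\infty)<\infty$ for some $\lambda$, take the law of Lemma 9 with $\delta=e^{-\lambda B}$. It is not stabilizing, by Lemma 8. This proves (i).

If $\Theta_\lambda(0,\infty)<\infty$ for every $\lambda$, take any law. Let $\delta$ be given by (6) for the unit cube, and define $\lambda$ by $e^{-\lambda B}=\delta$. Again Lemma 8 shows that the law is not stabilizing. This proves (ii). $\square$

### 5.5 Proof of Theorem 2

Part (i) follows from Lemmas 2 and 4.

For (ii), choose each $r_m$ to reach all agents. Take the law of Lemma 9 with $\delta=\min\{1/7,\,e^{-\lambda B}/2\}$, and start its first coordinate at $y(0)=\mathbf 1$. By (2),
$$\big||y_i(b_{m+1})|-(1-\delta)v_m\big|\le\delta M_m\qquad\text{for all }i.$$
If $M_m\le2v_m$, every $|y_i(b_{m+1})|$ therefore lies between $(1-3\delta)v_m$ and $(1+\delta)v_m$. Since $\delta\le1/7$ and $M_0=v_0=1$, induction gives $M_m\le2v_m$ and $v_{m+1}\ge v_m/2$ for all $m$.

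It follows that $M_{m-\ell}\le2^{\ell+1}v_m$. Lemma 7 now yields
$$\frac{v_{m+1}}{v_m}\ge\max\Big\{\frac12,\ 1-4(2\delta)^{\ell_m}\Big\}\ge\exp\big(-8e^{-\lambda B\ell_m}\big),$$
because $\max\{1/2,1-u\}\ge e^{-2u}$ for $u\ge0$. By Lemma 6, $v_N\ge ce^{-C\Theta_\lambda(0,b_N)}$. For $b_{N-1}\le t\le b_N$ we have $\|x(t)\|_\infty\ge v_N$ and $\Theta_\lambda(0,b_N)\le\Theta_\lambda(0,t)+B$. The claim follows. $\square$

## 6 Linear Multi-agent Systems

Throughout this section Assumption 5 holds, and $b_m=mH$.

### 6.1 Influence vector

**Lemma 10.** *There are $\beta>0$ and agents $r_m$ such that $P_{ir_m}(b_{m+1},b_m)\ge\beta$ for all $i,m$. The limit defining $\pi$ exists, and*
$$\pi(b)^{\mathsf T}P(b,a)=\pi(a)^{\mathsf T},\qquad \dot\pi_j=\pi_j\sum_ha_{jh}-\sum_i\pi_ia_{ij}.\tag{7}$$

*Proof.* Counting paths of the walker with no jump or one jump gives
$$P_{ii}(t+T,t)\ge e^{-\Lambda T},\qquad P_{ij}(t+T,t)\ge e^{-\Lambda T}\int_t^{t+T}a_{ij}.$$
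Start from the sets $\{i\}$ and move backward through the $n^2$ windows of length $T$ in $[b_m,b_{m+1}]$. In each window, add to each set its in-neighbors in the graph of Assumption 5. In some window no set grows. All the sets are then closed, so they contain a common root $r_m$. Thus $\beta=(e^{-\Lambda T}\min\{1,\varepsilon\})^{n^2}$ works.

As $b$ grows, the intervals spanned by the entries of a column of $P(b,t)$ are nested and shrink by the factor $1-\beta$ in each block. So the limit exists. The first identity in (7) follows from the product rule for transition matrices, and the second by differentiating it in $a$. $\square$

### 6.2 Infinite total frustration

We use the time-varying quadratic comparison function of Touri and Nedić [14].

**Lemma 11.** *For a solution of (1), the function $V=\sum_i\pi_iy_i^2$ is nonincreasing. There is a constant $C$, independent of $m$, such that*
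$$F_mV(b_m)\le C\Delta_m,\qquad\text{where }\Delta_m=V(b_m)-V(b_{m+2}).$$

*Proof.* Put $z_{ij}=s_{ij}y_j-y_i$ and $D=\sum_{i,j}\pi_ia_{ij}z_{ij}^2$. By (7),
$$\dot V=\sum_{i,j}\pi_ia_{ij}\big(y_i^2-y_j^2+2y_iz_{ij}\big)=-D.$$

*(Step I.)* We show that the moduli at time $b_m$ are nearly equal in the weighted mean square. Write $P=P(b_{m+1},b_m)$, $u_j=|y_j(b_m)|$ and $\mu=u_{r_m}$. By (2), $|y_i(b_{m+1})|\le\sum_jP_{ij}u_j$. Hence
$$\sum_jP_{ij}u_j^2-y_i(b_{m+1})^2\ge\frac12\sum_{j,h}P_{ij}P_{ih}(u_j-u_h)^2\ge\beta\sum_jP_{ij}(u_j-\mu)^2.$$
Multiplying by $\pi_i(b_{m+1})$ and summing over $i$ gives
$$\sum_j\pi_j(b_m)(u_j-\mu)^2\le\Delta_m/\beta.\tag{8}$$

*(Step II.)* We propagate this estimate through the window. Choose $g$ with $g_jy_j(b_m)=u_j$, and put
$$\xi=y-\mu g,\qquad E=\sum_i\pi_i\xi_i^2,\qquad Q=\sum_{i,j}\pi_ia_{ij}\xi_j^2.$$
By (7),
$$\dot E=\sum_{i,j}\pi_ia_{ij}\big(\xi_i^2-\xi_j^2+2\xi_iz_{ij}\big)\le2\Lambda E-Q+D.$$
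On $[b_m,b_{m+2}]$ we have $\int D=\Delta_m$, and $E(b_m)\le\Delta_m/\beta$ by (8). Gronwall's inequality bounds $E$ there, and integrating the displayed inequality then bounds $\int Q$. So $\sup E+\int Q\le C_1\Delta_m$, where $C_1$ depends only on $\beta,\Lambda,H$.

*(Step III.)* On an arc frustrated by $g$ we have $2\mu g_i=s_{ij}\xi_j-\xi_i-z_{ij}$, and so $4\mu^2\le3(\xi_j^2+\xi_i^2+z_{ij}^2)$. Multiply by $\pi_ia_{ij}$, sum over the frustrated arcs and integrate:
$$4\mu^2F_m\le3\int_{b_m}^{b_{m+2}}(Q+\Lambda E+D)\,dt\le C_2\Delta_m.$$
Since $V(b_m)\le2\mu^2+2E(b_m)$ and $F_m\le2H\Lambda$, the lemma follows. $\square$

### 6.3 Finite total frustration

**Lemma 12.** *If $\sum_mF_m<\infty$, some solution of (1) does not tend to $0$.*

*Proof.* Let $g^m$ attain the minimum in $F_m$. A gauge and its negative frustrate the same arcs, so we can arrange inductively that $g^m_{r_m}=g^{m-1}_{r_m}$. Let $S_m=\{i:g_i^m\ne g_i^{m-1}\}$.

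Start the walker at time $b_{m+1}$ with distribution $\pi(b_{m+1})$. By (7), its distribution at each earlier time $t$ is $\pi(t)$. The expected number of its jumps in $[b_m,b_{m+1}]$ along arcs frustrated by $g^{m-1}$ or $g^m$ is therefore at most $F_{m-1}+F_m$. Every jump out of $S_m$ is of this kind, and $r_m\notin S_m$. By Lemma 10,
$$\beta\sum_{i\in S_m}\pi_i(b_{m+1})\le F_{m-1}+F_m.\tag{9}$$

Choose $p$ with $(2+4/\beta)\sum_{m\ge p}F_m\le1/2$, and start at $y(b_{p+1})=g^p$. Then $\|y\|_\infty\le1$ from this time on. For $m\ge p$ and $t\in[b_{m+1},b_{m+2})$, define $w(t)=\sum_i\pi_i(t)g_i^my_i(t)$. On this interval, (7) gives
$$|\dot w|=\Big|\sum_{i,j}\pi_ia_{ij}\big(g_i^ms_{ij}-g_j^m\big)y_j\Big|\le2\sum_i\pi_i\phi_i^{g^m},$$
so $w$ varies there by at most $2F_m$. For $m>p$, (9) bounds the jump of $w$ at $b_{m+1}$ by $2(F_{m-1}+F_m)/\beta$. Since $w(b_{p+1})=1$, we obtain $\|y(t)\|_\infty\ge w(t)\ge1/2$ for all later $t$. $\square$

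### 6.4 Proof of Theorem 3

Summing Lemma 11 gives $(\lim_tV(t))\sum_{m<N}F_m\le2CV(0)$ for every $N$. If the series diverges, then $V\to0$. By (2), for every $a$,
$$\limsup_{b\to\infty}|y_i(b)|\le\sum_j\pi_j(a)|y_j(a)|\le\sqrt{V(a)},$$
so $y\to0$. Together with Lemma 12, this proves (i).

A polarizing system has $\sum_mF_m<\infty$ by (i), and satisfies (3) by Lemma 1. It remains to show that (3) implies modulus agreement. The variables $u_i=g_iy_i$ satisfy
$$\dot u_i=\sum_ja_{ij}(u_j-u_i)+\zeta_i,\qquad|\zeta_i|\le2\phi_i^g\|y\|_\infty.$$
Let $W=\max_iu_i-\min_iu_i$. Variation of constants, Lemma 10 and (3) give $W(b_{m+1})\le(1-\beta)W(b_m)+o(1)$, and $W(t)\le W(b_m)+o(1)$ on $[b_m,b_{m+1}]$. Hence $W\to0$. Every $|y_i|$ therefore tends to $\lim_t\|y(t)\|_\infty$, and by continuity every $y_i$ converges. This proves (ii) and the final statement. $\square$

## 7 Conclusions

Uniform joint strong connectivity in the cooperative–antagonistic theorem of [9] can be replaced by an exact test. Under Assumption 4, and in particular under uniform joint quasi-strong connectivity, eventual balance and the conflict time determine whether all, some or none of the laws achieve modulus agreement. For a given linear system under Assumption 5, the series of weighted frustration indices and condition (3) decide between stability, polarization and failure of agreement.

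We have not obtained an exact criterion for graphs with no uniform connectivity. Remark 2 shows that the present test does not extend to them unchanged.
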